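# One-Point Feedback without Leaving the Set: Composite Optimization on Arbitrary Convex Bodies

Claude

*Autonomous unpublished manuscript*

**Abstract.** We minimize $f+g$ over a convex body in $\mathbb R^n$, using noisy values of $f$ and gradients of $g$. The sliding method of Beznosikov, Stepanov, Voronov and Gasnikov evaluates $f$ outside the feasible set. We ask what the shape of the set costs when this is forbidden, and show that it costs only logarithms. On every convex body, a new sliding method keeps the accelerated number of gradients and uses $\tilde O(n^2/\varepsilon^4)$ feasible values, even if $f$ is merely bounded. We also prove that $\tilde\Omega(n^2/\varepsilon^4)$ values are necessary on every convex body when $n^{-1/4}\le\varepsilon\le1/\operatorname{polylog}n$. In this range all convex bodies are therefore equally hard, up to logarithms. The method also applies to distributed and federated learning.

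## 1 Introduction

**Composite optimization.** We study the problem
$$\min_{x\in\mathcal X}\ \Psi_0(x):=f(x)+g(x),\tag{1}$$
where $\mathcal X\subset\mathbb R^n$ is a convex body and $f,g$ are convex. The function $g$ is $L$-smooth and has a gradient oracle. Of $f$ we see only values $f(x,\xi)=f(x)+\xi$, with fresh noise of variance at most $\sigma^2$ in each call.

The main example is personalized learning on $M$ devices:
$$\min_{x_1,\dots,x_M\in\mathcal X}\ \frac1M\sum_{m=1}^Mf_m(x_m)+\frac{\lambda}{2M}\|\sqrt WX\|_F^2,\qquad X=[x_1,\dots,x_M]^T.\tag{2}$$
Here $W\succeq0$ is a gossip matrix with $W\mathbf 1=0$. The centralized case is $W=I-\frac1M\mathbf 1\mathbf 1^T$. A gradient of the penalty costs one communication round.

**Gradient-free methods.** Let $f$ be $G$-Lipschitz, and let $\mathcal X$ have Euclidean diameter $D$. The method of [1] solves (1) with $O(\sqrt{LD^2/\varepsilon})$ gradients and
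$$O\Big(\sqrt{\tfrac{LD^2}{\varepsilon}}+\frac{nG^2D^2}{\varepsilon^2}+\frac{n^2G^2D^2\sigma^2}{\varepsilon^4}\Big)\tag{3}$$
values. It samples $f$ on spheres of radius about $\varepsilon/G$ around the iterates, and these spheres can leave $\mathcal X$. Often $f$ cannot be measured there.

Two remedies are proposed in [1, Section 3.1]. The first is to shrink $\mathcal X$. The usual analysis then multiplies the last term of (3) by $\kappa^2$, where $\kappa$ is the ratio of the outer and inner radii of $\mathcal X$. The second is to extend $f$ by $\min_{z\in\mathcal X}\{f(z)+G\|x-z\|_2\}$. Each value of this extension is itself an optimization problem, which the oracle does not solve.

This raises our question: *if all calls must be feasible, how does the complexity depend on the shape of $\mathcal X$?*

### 1.1 Our contribution

**No set is harder than the ball.** We give a sliding method that makes only feasible calls and attains (3), up to logarithms, on every convex body. Its gradient count has no logarithmic loss. If $f$ only takes values in an interval of length $B$, the leading term is $\tilde O(n^2B^2(B^2+\sigma^2)/\varepsilon^4)$.

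**No set is easier than the ball.** We prove a matching lower bound on each convex body for $n^{-1/4}\le\varepsilon/B\le c/\ln^3n$. See Table 1.

| Bound | Feasible set | Calls of $f$ |
|---|---|---|
| upper [4, 5] | ratio of radii $\kappa$ | $\kappa^2n^2/\varepsilon^4$ |
| upper [6] | barrier parameter $\vartheta$ | $\vartheta n^2/\varepsilon^4$ |
| upper [7, 8] | every body | $n^3/\varepsilon^2$ |
| lower [10] | Euclidean ball | $\min\{n^2/\varepsilon^4,\ n^{5/2}/\varepsilon^2\}$ |
| **upper, Corollary 3.4** | **every body** | $n^2/\varepsilon^4$ |
| **lower, Theorem 3.5** | **every body** | $\min\{n^2/\varepsilon^4,\ n^{5/2}/\varepsilon^2\}$ |

*Table 1. Feasible calls needed for an $\varepsilon$-solution when $g=0$ and $B=\sigma=1$. Logarithms are omitted.*

For problem (2) we keep the communication bound of [1]. The local cost depends neither on the shape of $\mathcal X$ nor on $M$. See Table 2.

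| | Rounds | Local calls | Feasible calls |
|---|---|---|---|
| [1] | $O(N)$ | $O\big(N+\frac{MnG^2D^2}{\varepsilon^2}+\frac{Mn^2G^2D^2\sigma^2}{\varepsilon^4}\big)$ | no |
| Corollary 3.7 | $O(N)$ | $\tilde O\big(N+\frac{nG^2D^2}{\varepsilon^2}+\frac{n^2G^2D^2\sigma^2}{\varepsilon^4}\big)$ | yes |

*Table 2. Bounds for (2), with $N=\sqrt{\lambda\lambda_{\max}(W)D^2/\varepsilon}$.*

### 1.2 Comparison with known results

**Sliding.** Gradient sliding is due to Lan [2]. It was adapted to two-point feedback in [3] and to one-point feedback in [1]. We keep Lan's two loops and weights. We change the gradient estimator and the prox function.

**Gradient-free methods.** Spherical smoothing [4], in the recent analysis of He and Zhang [5], gives the first row of Table 1. Even after the best affine map, $\kappa=\sqrt n$ for the cube and $\kappa=n$ for the simplex. The parameter $\vartheta$ can also be of order $n$.

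Second-order methods need $\tilde O(n^3/\varepsilon^2)$ calls [5, 7, 8], and the preprint [9] announces a subcubic bound. By [10], no general bound of the form $n^a/\varepsilon^2$ can have $a<5/2$. Our bound is therefore smaller than every bound of that form when $\varepsilon\gg n^{-1/4}$.

Gaussian exploration in a well-chosen position of $\mathcal X$ appears in [7]; see also [8]. Our position comes from the estimates of Bizeul and Klartag [11] and E. Milman [12]. Smoothing a dual potential by a Gaussian is the idea of Abernethy et al. [14]. Our step is to give this Gaussian the same shape as the noise of the estimator. The noise then costs only a Gaussian width.

**Lower bounds.** Rajaraman and Han [10] proved the lower bound for the ball by hiding the objective inside a random tube, and we use their idea. Their functions need not stay bounded on a body with long spikes. We replace them by infimal convolutions, and we replace their posterior analysis by a count of discovered directions.

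For arbitrary bodies and a fixed noisy function, the regret lower bound of [5] at constant confidence corresponds to $\min\{n/\varepsilon^4,n^2/\varepsilon^2\}$ calls. That paper leaves intermediate horizons on individual domains open. It also shows that $\kappa$ does matter at failure probability $e^{-n}$. There is no conflict, since our guarantees hold in expectation.

**Distributed setup.** The communication bound in Table 2 is that of [1]. The factor $M$ disappears simply because each device uses its own differences. The new feature is feasibility.

## 2 Preliminaries

Throughout, $n\ge2$, $Z\sim\mathcal N(0,I_n)$, and $\mathbb B^n$ is the Euclidean unit ball. The set $\mathcal X$ is compact and convex, with nonempty interior and Euclidean diameter $D$. We translate it so that its barycenter is $0$, and write $\Sigma$ for the covariance of the uniform distribution on it. A random $\hat x\in\mathcal X$ is an *$\varepsilon$-solution* if $\mathbb E\Psi_0(\hat x)-\inf_{\mathcal X}\Psi_0\le\varepsilon$.

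**Definition 2.1 (Gauge and support function).** Put $\|x\|_{\mathcal X}=\inf\{t>0:x\in t\mathcal X\}$ and $h(\theta)=\max_{x\in\mathcal X}\langle\theta,x\rangle$. Both are nonnegative and sublinear. Neither needs to be even.

**Definition 2.2 (Prox setup).** Fix a norm $\|\cdot\|$ with dual norm $\|\cdot\|_*$. The function $g$ is $L$-smooth if $\|\nabla g(x)-\nabla g(y)\|_*\le L\|x-y\|$ on $\mathcal X$. We also fix a continuous $\nu:\mathcal X\to[0,R^2]$ that is $1$-strongly convex with respect to $\|\cdot\|$. In the Euclidean case, $\nu=\frac12\|\cdot\|_2^2$ and $R=D$.

**Definition 2.3 (Function classes).** We consider three classes of convex $f:\mathcal X\to\mathbb R$.

- **(a)** The values of $f$ lie in an interval of length $B$.
- **(b)** In addition to (a), $f(x)-f(y)\le B\|x-y\|_{\mathcal X}$ on $\mathcal X$.
- **(c)** $f$ is $G$-Lipschitz with respect to $\|\cdot\|_2$. We then set $B=GD$, so that (a) holds.

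## 3 Main part

We assume that $g$ is convex and $L$-smooth. In classes (a) and (b) we also assume $g(0)-\min_{\mathcal X}g\le B$. This holds for $g=0$ and for the penalty in (2). Each noise variable is independent of the query and of the past, with $\mathbb E\xi=0$ and $\mathbb E\xi^2\le\sigma^2$.

### 3.1 From first to zero-order inside the set

Let $C_0$ be the absolute constant of Lemma B.1, and define
$$A^{-1}=C_0\ln n\cdot\Sigma^{-1/2}+\tfrac{\sqrt n}{D}I,\qquad w=C_0^2\,n\ln^3n+n.$$
We use only three properties of the symmetric matrix $A$, proved in Lemma B.2:
$$\mathbb E\|AZ\|_{\mathcal X}\le1,\qquad \mathbb E\,h(A^{-1}Z)\le w,\qquad\|A\|_{\rm op}\le D/\sqrt n.\tag{4}$$

For $\alpha\in(0,\frac14]$ put
$$\ell=1+6\sqrt{\ln(36wn/\alpha^2)},\qquad r=\alpha/\ell.$$
Given $u\in\mathcal X$, draw $Z$ and set $x^\pm=(1-2\alpha)u\pm rAZ$. Let $\mathcal G$ be the event that $\|AZ\|_{\mathcal X}\le\ell$ and $\|-AZ\|_{\mathcal X}\le\ell$. On $\mathcal G$ both points lie in $(1-\alpha)\mathcal X$, and we compute
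$$\tilde f'(u)=(1-2\alpha)\,\frac{f(x^+,\xi^+)-f(x^-,\xi^-)}{2r}\,A^{-1}Z.\tag{5}$$
Off $\mathcal G$ we make no calls and set $\tilde f'(u)=0$. Every call is thus feasible.

Put $S=3B/\alpha$ in class (a), $S=3B$ in class (b), and $S=B/\sqrt n$ in class (c).

**Lemma 3.1.** *There is a convex differentiable $F:\mathbb R^n\to\mathbb R$ such that, for all $u,u'\in\mathcal X$,*
$$f((1-2\alpha)u)\le F(u)\le f(u)+3\alpha B,\tag{6}$$
$$\|A\nabla F(u)\|_2\le S,\qquad|\langle\mathbb E\tilde f'(u)-\nabla F(u),u-u'\rangle|\le\alpha B.\tag{7}$$

The vector (5) is very long in the directions where $\mathcal X$ is thin, so its second moment in $\|\cdot\|_*$ can be huge. We compensate by smoothing the prox function in those directions:
$$\Phi_0(\theta)=\max_{x\in\mathcal X}\{\langle\theta,x\rangle-\nu(x)\},\qquad\Phi(\theta)=\mathbb E\,\Phi_0\big(\theta+\tfrac{R^2}{w}A^{-1}Z\big).$$
The point $\nabla\Phi(\theta)$ lies in $\mathcal X$. In the Euclidean case it is an average of projections onto $\mathcal X$. With $\Phi^*$ the convex conjugate, define
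$$V(\theta,u)=\Phi(\theta)+\Phi^*(u)-\langle\theta,u\rangle,\qquad\Delta_\theta(v)=\Phi(\theta+v)-\Phi(\theta)-\langle\nabla\Phi(\theta),v\rangle.$$

**Lemma 3.2.** *Put $\mu=w^2/R^2$ and $H^2=\ell^2(S^2+\sigma^2/\alpha^2)$. For all $\theta,z\in\mathbb R^n$, $u\in\mathcal X$ and $t\in\mathbb R$,*
$$V(\theta,u)\ge\tfrac12\|u-\nabla\Phi(\theta)\|^2,\qquad V(0,u)\le2R^2,\tag{8}$$
$$\Delta_\theta(A^{-1}z)\le\tfrac\mu2\|z\|_2^2,\qquad\mathbb E\,\Delta_\theta(t\tilde f'(u))\le3\mu t^2H^2.\tag{9}$$

The last inequality replaces the usual second-moment bound. The shape of $\mathcal X$ enters it only through $w=O(n\ln^3n)$.

### 3.2 Algorithm and convergence analysis

The outer loop calls $\nabla g$ once per iteration. The inner loop calls only $f$, and works in the dual variable.

> **Algorithm 1: Feasible One-Point Sliding**
>
> **Input:** $N,T,\alpha$. Set $\theta^0=0$ and $\bar x_0=\nabla\Phi(0)$.
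>
> For $k=1,\dots,N$, with $\gamma_k=\frac2{k+1}$ and $\eta_k=\frac k{2L}$:
> 1. $\underline x_k=(1-\gamma_k)\bar x_{k-1}+\gamma_k\nabla\Phi(\theta^{k-1})$
> 2. $(\theta^k,\tilde x_k)=\mathtt{PS}(\nabla g(\underline x_k),\theta^{k-1},\eta_k)$
> 3. $\bar x_k=(1-\gamma_k)\bar x_{k-1}+\gamma_k\tilde x_k$
>
> **Output:** $\hat x=(1-2\alpha)\bar x_N$ in classes (a) and (b), and $\hat x=\bar x_N$ in class (c).
>
> **Procedure** $\mathtt{PS}(v,\theta_0,\eta)$. Set $u_0=\nabla\Phi(\theta_0)$. For $t=1,\dots,T$, with $p_t=t/2$:
> $$\theta_t=\frac{\theta_0+p_t\theta_{t-1}-\eta\,(v+\tilde f'(u_{t-1}))}{1+p_t},\qquad u_t=\nabla\Phi(\theta_t).$$
> Return $\theta_T$ and $\tilde u=\frac{2}{T(T+3)}\sum_{t=1}^T(t+1)u_t$.

**Theorem 3.3.** *Let $T=\lceil w^2H^2N^3/(L^2R^4)\rceil$. Algorithm 1 makes $N$ calls of $\nabla g$ and at most $2NT$ calls of $f$, all in $\mathcal X$, and*
$$\mathbb E\Psi_0(\hat x)-\inf_{\mathcal X}\Psi_0\le6\alpha B+\frac{40LR^2}{N^2}.$$

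Now let $\varepsilon\le\min\{B,LR^2\}$. The second condition can always be met by increasing $L$. Take $\alpha=\varepsilon/(12B)$ and $N=\lceil\sqrt{80LR^2/\varepsilon}\rceil$. Then $NT=O(N+w^2H^2/\varepsilon^2)$, which gives the following.

**Corollary 3.4.** *On every convex body, Algorithm 1 finds an $\varepsilon$-solution of (1) with $N=O(\sqrt{LR^2/\varepsilon})$ gradients and $O\big(N+\mathcal Q\ln^6n\,\ln(nB/\varepsilon)\big)$ feasible values. In the three classes, $\mathcal Q$ equals*
$$\text{(a) }\ \frac{n^2B^2(B^2+\sigma^2)}{\varepsilon^4},\qquad\text{(b) }\ \frac{n^2B^2(\varepsilon^2+\sigma^2)}{\varepsilon^4},\qquad\text{(c) }\ \frac{nG^2D^2}{\varepsilon^2}+\frac{n^2G^2D^2\sigma^2}{\varepsilon^4}.$$

Case (c) is the bound (3).

**Remark.** We count oracle calls only. The matrix $A$ and the map $\nabla\Phi$ depend only on $\mathcal X$ and $\nu$, and we treat them as exactly computable. We do not claim to recover the smaller bound that [1] obtains for class (c) on the simplex with infeasible calls.

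### 3.3 Lower bound on every convex body

**Theorem 3.5.** *There are absolute constants $c>0$ and $n_0$ with the following property. Let $\mathcal X$ be any convex body of dimension $n\ge n_0$, let $g=0$, and let $0<\varepsilon\le cB/\ln^3n$. Let the noise be $\mathcal N(0,\sigma^2)$ with $0<\sigma\le e^{n/5}\varepsilon$. If a randomized algorithm makes at most $q$ calls and returns an $\varepsilon$-solution for every $f$ of class (b), then*
$$q\ge\frac{c\,\sigma^2}{\ln^8n}\min\Big\{\frac{n^2B^2}{\varepsilon^4},\ \frac{n^{5/2}}{\varepsilon^2}\Big\}.$$

Class (b) is contained in class (a). Corollary 3.4 with $L=\varepsilon/R^2$ now answers our question.

**Corollary 3.6.** *In the setting of Theorem 3.5, let $\varepsilon\ge n^{-1/4}B$. On every convex body, the optimal number of feasible calls is*
$$\frac{n^2B^2\sigma^2}{\varepsilon^4}$$
*up to powers of $\ln n$. This holds for class (a) when $\sigma\ge B$, and for class (b) when $\sigma\ge\varepsilon$.*

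In particular, in this range Lipschitz convex functions on the unit ball of a normed space are equally hard to minimize for all norms. For $\varepsilon\ll n^{-1/4}B$ our two bounds do not match, and we do not settle that range.

### 3.4 Applications to distributed optimization

For (2), take the Euclidean setup and $L=\lambda\lambda_{\max}(W)$. Each device runs Algorithm 1 on its own variable, with its own directions and its own values of $f_m$. In place of $\nabla g(\underline x_k)$, device $m$ uses row $m$ of $\lambda W\underline X_k$. This is the only communication.

**Corollary 3.7.** *Let all $f_m$ belong to the same class of Definition 2.3, and let $\varepsilon\le\min\{B,LD^2\}$. The method finds an $\varepsilon$-solution of (2) in $N=O(\sqrt{\lambda\lambda_{\max}(W)D^2/\varepsilon})$ rounds. Each device makes $\tilde O(N+\mathcal Q)$ feasible calls, with $\mathcal Q$ as in Corollary 3.4.*

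In the centralized case, $\lambda_{\max}(W)=1$.

# Supplementary Material

## A Basic Facts

**Lemma A.1 (Gaussian concentration).** *If $\phi$ is $a$-Lipschitz, then $\mathbb P(\phi(Z)>\mathbb E\phi(Z)+t)\le e^{-t^2/(2a^2)}$ for $t\ge0$.*

**Lemma A.2.** *A nonnegative sublinear $\phi$ is $3\,\mathbb E\phi(Z)$-Lipschitz.*

Indeed, $\phi$ is a supremum of linear functions $\langle v,\cdot\rangle$. For each of them, $\mathbb E\phi(Z)\ge\mathbb E\langle v,Z\rangle_+=\|v\|_2/\sqrt{2\pi}$.

**Lemma A.3 (Log-Sobolev and Stein).** *Let $Y\sim\mathcal N(0,I/a)$, let $p>0$ be bounded and Lipschitz, and let $P$ be an orthogonal projector. With $p$ evaluated at $Y$,*
$$\mathbb E\Big[p\ln\frac p{\mathbb Ep}\Big]\le\frac1{2a}\mathbb E\frac{\|\nabla p\|_2^2}{p},\qquad a\,\mathbb E\big[p\,\|PY\|_2^2\big]=\mathbb E\big[p\operatorname{tr}P+\langle\nabla p,PY\rangle\big].$$

**Lemma A.4 (Donsker–Varadhan).** *For bounded $\phi$, $\ \mathbb E_{\mathbb P}\phi\le\mathrm{KL}(\mathbb P\|\mathbb Q)+\ln\mathbb E_{\mathbb Q}e^\phi$.*

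**Lemma A.5 (Urysohn).** *If the support function of a convex body $K$ has mean at most $a$ on the unit sphere, then $\operatorname{vol}K\le a^n\operatorname{vol}\mathbb B^n\le a^n(2\pi e/n)^{n/2}$.*

## B Auxiliary Results

**Lemma B.1** ([11, Corollary 1.7], using [12, 13]). *There is an absolute constant $C_0$ such that every convex body with barycenter $0$ satisfies*
$$\mathbb E\|\Sigma^{1/2}Z\|_{\mathcal X}\le C_0\ln n,\qquad\mathbb E\,h(\Sigma^{-1/2}Z)\le C_0\,n\ln^2n.$$

These are the bounds $M\le C\ln n/\sqrt n$ and $M^*\le C\sqrt n\ln^2n$ for the isotropic body $\Sigma^{-1/2}\mathcal X$, written as Gaussian averages. No symmetry is required.

**Lemma B.2.** *The matrix $A$ satisfies (4).*

*Proof.* The two summands of $A^{-1}$ commute. Hence $A\preceq(D/\sqrt n)I$ and $A^2\preceq\Sigma/(C_0\ln n)^2$. So $\Sigma^{1/2}Z/(C_0\ln n)$ is distributed as $AZ$ plus an independent centered Gaussian, and Jensen's inequality gives $\mathbb E\|AZ\|_{\mathcal X}\le1$. The bound on $\mathbb Eh(A^{-1}Z)$ follows from sublinearity of $h$, Lemma B.1, and $h(Z)\le D\|Z\|_2$. ∎

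## C Proof of Lemma 3.1

For the analysis only, let $\bar f$ be the supremum of the affine minorants of $f$ that touch it at points of $(1-\alpha)\mathcal X$. Then $\bar f$ is convex, $\bar f\le f$ on $\mathcal X$, and $\bar f=f$ on $(1-\alpha)\mathcal X$.

Let $v$ be the slope of such a minorant, touching at $x$. Since $x+\alpha\mathcal X\subset\mathcal X$, we have $\alpha h(v)\le B$. Therefore
$$\bar f(x'+y)-\bar f(x')\le\tfrac B\alpha\|y\|_{\mathcal X}\qquad\text{for all }x',y\in\mathbb R^n.\tag{10}$$
In class (b) we even have $h(v)\le B$, and in class (c) we have $\|v\|_2\le G$. By (4) and Lemma A.2, the map $z\mapsto\|Az\|_{\mathcal X}$ is $3$-Lipschitz. So in all three classes $z\mapsto\bar f(x'+Az)$ is $S$-Lipschitz, and $S\le3B/\alpha$.

Define
$$F(u)=\mathbb E\bar f\big((1-2\alpha)u+rAZ\big).$$
It is convex and smooth, and $\|A\nabla F\|_2\le S$. Jensen's inequality gives the left side of (6).

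Put $\tau=e^{-(\ell-1)^2/18}=(\alpha^2/(36wn))^2$, and note that $\ell\ge10$. Lemma A.1 gives
$$\mathbb P(\mathcal G^c)\le2\tau,\qquad\mathbb E(\|AZ\|_{\mathcal X}-\ell)_+\le\int_{\ell-1}^\infty e^{-t^2/18}\,dt\le\tau\le\alpha.$$

If $\|y\|_{\mathcal X}\le2\alpha$, convexity gives $f((1-2\alpha)u+y)\le f(u)+2\alpha B$. For larger $y$, scale $y$ down to gauge $2\alpha$ and apply (10). Thus
$$F(u)\le f(u)+2\alpha B+\tfrac B\alpha\,\mathbb E(r\|AZ\|_{\mathcal X}-2\alpha)_+\le f(u)+3\alpha B.$$

It remains to bound the bias. Let
$$s(Z)=\frac{\bar f(x^+)-\bar f(x^-)}{2r},\qquad\zeta=\frac{\xi^+-\xi^-}{2r}.$$
The function $s$ is odd and $S$-Lipschitz. Gaussian integration by parts and (5) give
$$\nabla F(u)=(1-2\alpha)\,\mathbb E[s(Z)A^{-1}Z],\qquad\tilde f'(u)=(1-2\alpha)\mathbf 1_{\mathcal G}\,(s(Z)+\zeta)A^{-1}Z.\tag{11}$$
Lemma A.2 applied to $h(A^{-1}\cdot)$ gives $\|A^{-1}x\|_2\le3w$ for $x\in\mathcal X$. Also $\zeta$ is centered and independent of $Z$, and $\mathbb E\|Z\|_2^4\le2n^2$. Hence the bias in (7) is at most
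$$6Sw\,\mathbb E[\mathbf 1_{\mathcal G^c}\|Z\|_2^2]\le12Swn\sqrt\tau\le\alpha B.\qquad∎$$

## D Proof of Lemma 3.2

The Fenchel–Young inequality at $\theta+v$ reads
$$\langle v,u-\nabla\Phi(\theta)\rangle\le V(\theta,u)+\Delta_\theta(v).\tag{12}$$
Strong convexity of $\nu$ makes $\Phi_0$, and hence $\Phi$, $1$-smooth. So $\Delta_\theta(v)\le\frac12\|v\|_*^2$, and maximizing over $v$ in (12) gives the first part of (8). By Jensen's inequality $\Phi\ge\Phi_0$, so $\Phi^*(u)\le\nu(u)\le R^2$. Also $\Phi(0)\le\frac{R^2}w\mathbb Eh(A^{-1}Z)\le R^2$. This proves (8).

Write $\rho=R^2/w$ and $\Phi_a(\theta)=\mathbb E\Phi_0(\theta+aA^{-1}Z)$. Since $\Phi_0(\theta+v)\le\Phi_0(\theta)+h(v)$, we have $\Phi_a-\Phi_\rho\le(a-\rho)w$ for $a\ge\rho$. A sum of independent Gaussians is Gaussian, so
$$\mathbb E\,\Delta_\theta(tA^{-1}Z)=\Phi_{\sqrt{\rho^2+t^2}}(\theta)-\Phi_\rho(\theta)\le\frac{t^2w}{2\rho}=\frac{\mu t^2}2.\tag{13}$$
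Divide by $t^2$ and let $t\to0$. Fatou's lemma gives $\operatorname{tr}(A^{-1}\nabla^2\Phi(\theta)A^{-1})\le\mu$ for every $\theta$. This matrix is positive semidefinite, so its operator norm is also at most $\mu$. The first part of (9) follows.

For the second part we use (11), where $\mathbb E\zeta^2\le\sigma^2/r^2$. Let $\mathcal E=\{|s(Z)|\le\ell S\}$ and $a=\ell S+|\zeta|$. Since $\Delta_\theta$ is convex and nonnegative, on $\mathcal E$ we have
$$\Delta_\theta(t\tilde f'(u))\le\Delta_\theta(taA^{-1}Z)+\Delta_\theta(-taA^{-1}Z).$$
The variable $a$ is independent of $Z$. By (13), the right side has mean at most $2\mu t^2(\ell^2S^2+\sigma^2/r^2)=2\mu t^2H^2$.

Off $\mathcal E$, the first part of (9) gives
$$\Delta_\theta(t\tilde f'(u))\le\mu t^2\big(S^2\|Z\|_2^4+\zeta^2\|Z\|_2^2\big).$$
By Lemma A.1, $\mathbb P(\mathcal E^c)\le2e^{-\ell^2/2}\le2(36n^2)^{-18}$. Since $\mathbb E\|Z\|_2^8\le105n^4$, Cauchy–Schwarz gives $\mathbb E[\mathbf 1_{\mathcal E^c}\|Z\|_2^j]\le1$ for $j=2,4$. So $\mathcal E^c$ contributes at most $\mu t^2H^2$. ∎

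## E Proof of Theorem 3.3 and Corollary 3.7

We follow the scheme of [2] and begin with the inner loop.

**Lemma E.1.** *For fixed input and any $u\in\mathcal X$, the output of $\mathtt{PS}$ satisfies*
$$\mathbb E\big[\eta\big(F(\tilde u)-F(u)+\langle v,\tilde u-u\rangle\big)+V(\theta_0,\tilde u)\big]\le\Big(1+\frac1\Omega\Big)\mathbb E\big[V(\theta_0,u)-V(\theta_T,u)\big]+\frac{56\mu\eta^2H^2}T+\eta\alpha B,$$
*where $\Omega=T(T+3)/2\ge2$.*

*Proof.* Write $\tilde f'=\tilde f'(u_{t-1})$. Since $u_t=\nabla\Phi(\theta_t)$, for every $\theta$ we have
$$\langle\theta-\theta_t,u_t-u\rangle=V(\theta,u)-V(\theta_t,u)-V(\theta,u_t).$$
The update rule says
$$\eta(v+\tilde f')=(\theta_0-\theta_t)+p_t(\theta_{t-1}-\theta_t).$$
Convexity of $F$ gives
$$F(u_t)-F(u)\le\langle\nabla F(u_t),u_t-u_{t-1}\rangle+\langle\nabla F(u_{t-1}),u_{t-1}-u\rangle.$$
Let $\chi(x)=\eta(F(x)+\langle v,x\rangle)+V(\theta_0,x)$, a convex function. The three relations combine to
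$$\begin{aligned}\chi(u_t)-\chi(u)\le{}&p_tV(\theta_{t-1},u)-(1+p_t)V(\theta_t,u)+\eta\langle\nabla F(u_{t-1})-\tilde f',u_{t-1}-u\rangle\\&+\big[\eta\langle\nabla F(u_t)-\tilde f',u_t-u_{t-1}\rangle-p_tV(\theta_{t-1},u_t)\big].\end{aligned}$$

By (7), the third term has mean at most $\eta\alpha B$. Applying (12) twice bounds the bracket by
$$\frac{p_t}2\Big[\Delta_{\theta_{t-1}}\Big(\frac{2\eta}{p_t}\nabla F(u_t)\Big)+\Delta_{\theta_{t-1}}\Big(-\frac{2\eta}{p_t}\tilde f'\Big)\Big].$$
By (7) and (9), this has mean at most $\mu\eta^2(S^2+6H^2)/p_t\le14\mu\eta^2H^2/t$.

Multiply by $t+1$ and sum over $t$. The weights add up to $\Omega$, and the terms with $V$ telescope. By convexity of $\chi$,
$$\Omega\,\mathbb E[\chi(\tilde u)-\chi(u)]\le V(\theta_0,u)-(\Omega+1)\mathbb EV(\theta_T,u)+28T\mu\eta^2H^2+\Omega\eta\alpha B.$$
Divide by $\Omega$ and expand $\chi$. ∎

*Proof of Theorem 3.3.* Fix $u\in\mathcal X$. Put $\Psi=F+g$ and $\Gamma_k=\sum_{j\le k}\eta_j=k(k+1)/(4L)$. Then $\gamma_k\Gamma_k=\eta_k$ and $L\gamma_k^2\Gamma_k\le1$. Also $\bar x_k-\underline x_k=\gamma_k(\tilde x_k-\nabla\Phi(\theta^{k-1}))$. Smoothness of $g$ at $\underline x_k$ and convexity of $F$ and $g$ give
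$$\begin{aligned}\Gamma_k[\Psi(\bar x_k)-\Psi(u)]\le{}&\Gamma_{k-1}[\Psi(\bar x_{k-1})-\Psi(u)]+\tfrac12\|\tilde x_k-\nabla\Phi(\theta^{k-1})\|^2\\&+\eta_k\big[F(\tilde x_k)-F(u)+\langle\nabla g(\underline x_k),\tilde x_k-u\rangle\big].\end{aligned}\tag{14}$$

Bound the squared norm by (8), apply Lemma E.1 conditionally on the past, and sum over $k$. Since $V(0,u)\le2R^2$ and $\sum_k\eta_k^2\le\eta_N\Gamma_N$,
$$\mathbb E\Psi(\bar x_N)-\Psi(u)\le\frac{3R^2}{\Gamma_N}+\frac{56\mu H^2\eta_N}T+\alpha B\le\frac{40LR^2}{N^2}+\alpha B.$$

By (6), $\Psi(u)\le\Psi_0(u)+3\alpha B$ and $\Psi(\bar x_N)\ge f((1-2\alpha)\bar x_N)+g(\bar x_N)$. In class (c),
$$f(\bar x_N)\le f((1-2\alpha)\bar x_N)+2\alpha B.$$
In classes (a) and (b),
$$g((1-2\alpha)\bar x_N)\le g(\bar x_N)+2\alpha\big(g(0)-g(\bar x_N)\big)\le g(\bar x_N)+2\alpha B.$$
In all cases $\Psi_0(\hat x)\le\Psi(\bar x_N)+2\alpha B$, and the theorem follows. ∎

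*Proof of Corollary 3.7.* Let $g$ be the penalty in (2). It is unchanged by a common shift of all $x_m$, so we may center $\mathcal X$. The function $Mg$ is $L$-smooth in the Frobenius norm. Hence (14) holds for $\sum_mF_m(x_m)+Mg(X)$, and its last two terms split into sums over devices.

Apply Lemma E.1 on each device, sum, and divide by $M$. Since $g((1-2\alpha)X)\le g(X)$, the last step of the previous proof also applies. We obtain the bound of Theorem 3.3 with the same $N$ and $T$. ∎

## F Proof of Theorem 3.5

We hide a weak linear objective on a random disk of dimension $d=\lfloor n/\ln n\rfloor$. The algorithm can discover only a few directions of the disk. In the remaining directions it learns too little about the objective. Throughout, $n$ is larger than an absolute constant.

**Step 1: normalization.** Class (b) is invariant under invertible linear maps, so we replace $\mathcal X$ by $\frac4{\sqrt n}A^{-1}\mathcal X$. By (4) and Markov's inequality,
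$$\mathbb P(Z/\sqrt n\in\mathcal X)\ge3/4.\tag{15}$$
Since $\mathbb E\|Z\|_2\ge\sqrt n/2$, the support function of the new set has spherical mean at most $\Lambda:=8w/n=O(\ln^3n)$. Let $K=\Lambda^{-1}\mathcal X+\mathbb B^n$. The definition of $K$ and Lemma A.5 give
$$\|x\|_K\le\min\{\|x\|_2,\ \Lambda\|x\|_{\mathcal X}\},\qquad\operatorname{vol}K\le2^n(2\pi e/n)^{n/2}.\tag{16}$$

**Step 2: the hard functions.** Put
$$\delta=\max\{48\Lambda\varepsilon/B,\ n^{-1/4}\},\qquad a=16\varepsilon/\delta.$$
For small $c$ and large $n_0$ we have $\delta\le1/4000$. Let $J\in\mathbb R^{n\times d}$ have independent $\mathcal N(0,1/n)$ entries, and let $b\sim\mathcal N(0,I_d/d)$ be independent of $J$. Define
$$\varphi_1(x)=\min_{v\in\mathbb B^d}\|x-Jv\|_K,\qquad\varphi_2(x)=\min_{v\in\mathbb B^d}\big\{\|x-Jv\|_K+\delta\langle b,v\rangle\big\},$$
$$\varphi=\max\{2\varphi_1-\delta,\ \varphi_2\}.$$

The function $\varphi$ is convex. By (16), it lies in $[-\delta,2\Lambda]$ on $\mathcal X$ and satisfies $\varphi(x)-\varphi(y)\le2\Lambda\|x-y\|_{\mathcal X}$. Since $3\Lambda a\le B$, the function $f=a\varphi$ is in class (b). For fixed $x$, the value $\varphi(x)$ is $2$-Lipschitz in $J$ for the Frobenius norm, and $\delta$-Lipschitz in $b$.

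Observing $f$ is the same as observing $\varphi$ with noise level $\sigma_0=\sigma/a$. Suppose that
$$q\le\frac{c_1\sigma_0^2d^2}{\delta^4}=\frac{c_1\sigma^2d^2}{256\,\varepsilon^2\delta^2},\tag{17}$$
where $c_1$ is a small absolute constant. For small $c$, the right side exceeds the bound in the theorem. So it suffices to show that the algorithm fails. Note that (17) and $\sigma\le e^{n/5}\varepsilon$ imply $q+1\le e^{n/2}$.

We bound the error averaged over $(J,b)$, so we may assume that the algorithm is deterministic and makes exactly $q$ calls. Let $x_1,\dots,x_q$ be its queries and $x_{q+1}$ its output. The answers $y_t=\varphi(x_t)+\xi_t$ have density
$$p(y\mid J,b)\propto\exp\Big(-\sum_{t\le q}\frac{(y_t-\varphi(x_t))^2}{2\sigma_0^2}\Big),$$
where $x_t$ depends only on $y_1,\dots,y_{t-1}$. For fixed $y$, this is bounded and Lipschitz in $(J,b)$. By the theorems of Rademacher and Fubini, almost surely
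$$\nabla\ln p=\sigma_0^{-2}\sum_{t\le q}\xi_t\nabla\varphi(x_t),\tag{18}$$
with gradients taken in $(J,b)$. The summands are martingale differences.

**Step 3: few directions are discovered.** Fix an ordered $\delta$-net of $\mathbb B^d$ with at most $(3/\delta)^d\le e^{n/2}$ points. Call a net point $v$ *close to $x$* if $\|x-Jv\|_K\le10\delta$.

We build subspaces $\{0\}=\mathcal L_0\subset\mathcal L_1\subset\dots\subset\mathcal L_{q+1}$ of $\mathbb R^d$. To obtain $\mathcal L_t$, start from $\mathcal L_{t-1}$ and scan the net. Add to the span each point that is close to $x_t$ and farther than $249\delta$ from the current span. Then $\mathcal L_t$ is a function of $J$ and $x_1,\dots,x_t$ alone. Let $k=\dim\mathcal L_{q+1}$.

Let $\mathbb Q$ be the product of the marginal laws of $J$ and $y$. Fix $y$. If $k\ge j$, there are times $t_1,\dots,t_j$ and net points $v_1,\dots,v_j$ with
$$Jv_i\in x_{t_i}-10\delta K,\qquad s_i:=\operatorname{dist}\big(v_i,\operatorname{span}(v_1,\dots,v_{i-1})\big)>249\delta.$$
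There are at most $e^{nj}$ possible sequences of times and net points. Fix one. Under $\mathbb Q$, given $Jv_1,\dots,Jv_{i-1}$, the vector $Jv_i$ is Gaussian with covariance $s_i^2I/n$. By (16), it falls in the required set with probability at most
$$\operatorname{vol}(10\delta K)\Big(\frac n{2\pi s_i^2}\Big)^{n/2}\le\Big(\frac{20\sqrt e}{249}\Big)^n\le e^{-2n}.$$
Hence $\mathbb Q(k\ge j)\le e^{-nj}$, and $\mathbb E_{\mathbb Q}e^{nk/2}\le2$.

As in [15], we bound mutual information by Fisher information. Apply the log-Sobolev inequality to $J\mapsto p(y\mid J,b)$ and integrate over $y$ and $b$. By (18),
$$I(J;y)\le I(J;y\mid b)\le\frac1{2n}\mathbb E\|\nabla_J\ln p\|_F^2\le\frac{2q}{n\sigma_0^2}.$$
The first inequality uses the independence of $J$ and $b$. Lemma A.4 with $\phi=nk/2$, together with (17) and $\delta^{-4}\le n$, now gives
$$\mathbb Ek\le\frac{4q}{n^2\sigma_0^2}+\frac2n\le4c_1d+\frac2n.\tag{19}$$

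**Step 4: little is learned in the other directions.** Let $P_t$ be the orthogonal projector onto $\mathcal L_t$, and put $P=P_{q+1}$. Let $\mathcal R$ be the event that $\|b\|_2\le2$ and $\|J\|_{\rm op}\le3$. We have $\mathbb E\|b\|_2\le1$ and the standard bound $\mathbb E\|J\|_{\rm op}\le1+\sqrt{d/n}\le2$. So Lemma A.1 gives $\mathbb P(\mathcal R^c)\le2e^{-d/2}\le\delta^2$.

On $\mathcal R$, for every $v\in\mathbb B^d$,
$$\|x_t-Jv\|_K\le7\delta\quad\Longrightarrow\quad\|P_t^\perp v\|_2\le250\delta.\tag{20}$$
Indeed, a net point within $\delta$ of $v$ is close to $x_t$, and is therefore within $249\delta$ of $\mathcal L_t$.

Consider $\nabla_b\varphi(x_t)$ at a point where it exists. There are two cases.

- If $\varphi_2(x_t)\le2\varphi_1(x_t)-\delta$, the current $b$ minimizes $b\mapsto\varphi(x_t)$. The gradient is zero.
- Otherwise the gradient is $\delta v$, where $v$ attains the minimum in $\varphi_2(x_t)$. On $\mathcal R$ we have $\varphi_2\le\varphi_1+2\delta$, so $\varphi_1(x_t)\le3\delta$. Hence $\|x_t-Jv\|_K\le\varphi_2(x_t)+2\delta\le7\delta$, and (20) applies.

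Thus $\|P_t^\perp\nabla_b\varphi(x_t)\|_2$ is at most $250\delta^2$ on $\mathcal R$, and at most $\delta$ always.

The subspaces increase, so $P^\perp=P^\perp P_t^\perp$. Moreover, $P_t^\perp\nabla_b\varphi(x_t)$ is determined before $\xi_t$ is drawn. By (18) and (17),
$$\mathbb E\|P^\perp\nabla_b\ln p\|_2^2\le\sigma_0^{-4}\,\mathbb E\Big\|\sum_{t\le q}\xi_tP_t^\perp\nabla_b\varphi(x_t)\Big\|_2^2\le\frac{251^2q\delta^4}{\sigma_0^2}\le251^2c_1d^2.\tag{21}$$

For fixed $(J,y)$, the projector $P$ does not depend on $b$. Apply Stein's identity to $b\mapsto p(y\mid J,b)$ and integrate over $(J,y)$:
$$d\,\mathbb E\|P^\perp b\|_2^2=d-\mathbb Ek+\mathbb E\langle b,P^\perp\nabla_b\ln p\rangle.$$
Since $\mathbb E\|b\|_2^2=1$, the bounds (19) and (21) give, for small $c_1$,
$$\mathbb E\|Pb\|_2^2\le4c_1+\frac2{nd}+251\sqrt{c_1}\le10^{-3}.\tag{22}$$

**Step 5: the output is not optimal.** The point $z=-Jb/\|b\|_2$ is distributed as $Z/\sqrt n$. By (15), (22) and concentration of $\|b\|_2$, with probability at least $1/2$ all of the following hold:
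$$\mathcal R,\qquad z\in\mathcal X,\qquad\|b\|_2\ge\tfrac12,\qquad\|Pb\|_2\le\tfrac18.$$
On this event, $\min_{\mathcal X}\varphi\le\varphi(z)\le-\delta/2$.

We claim that $\varphi(x_{q+1})\ge-\delta/4$ on the same event. This is clear unless $\varphi_2(x_{q+1})<0$. In that case the minimizer $v$ in $\varphi_2(x_{q+1})$ satisfies $\|x_{q+1}-Jv\|_K\le2\delta$, and (20) gives
$$\varphi(x_{q+1})\ge\delta\langle b,v\rangle\ge-\delta\big(\|Pb\|_2+500\delta\big)\ge-\delta/4.$$

So the expected error for $f=a\varphi$, averaged over $(J,b)$, is at least $a\delta/8=2\varepsilon$. For some $f$ of class (b), the output is therefore not an $\varepsilon$-solution. ∎
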